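\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\Scaf}{\textnormal{\textsc{SCAFFOLD}}}
\newcommand{\FedAvg}{\textnormal{\textsc{FedAvg}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\lsn}[1]{[\![#1]\!]}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\glob}{\mathrm{glob}}
\newcommand{\ctrl}{\mathrm{ctrl}}

\title{Stationary Bias of SCAFFOLD for Heterogeneous Clients\\ and Any Number of Local Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

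\begin{document}
\maketitle

\begin{abstract}
With a constant step size $\gamma$, the server model of \Scaf{} fluctuates around a point that need not be the minimizer, and part of this displacement survives as the number $N$ of clients grows. Tang and Peng computed that part for a common objective, bounded additive noise, and a fixed number $H$ of local steps, with remainder $O_{H,d}(\gamma^2/N+\gamma^3)$ in dimension $d$. What replaces their formula when clients differ and rounds are long? We answer this for smooth, strongly convex client objectives and state-dependent noise with six moments, under full participation. Our expansion has remainder $O(\gamma^2/N^2+\gamma^2\min\{\gamma H,1\})$. Neither its constant nor the admissible step size depends on $N$, $H$, or $d$, so $\gamma H$ may be arbitrarily large. One example shows that the remainder is optimal for all $N\ge1$ and $H\ge2$ simultaneously. We obtain the heterogeneous $\gamma^2$ and $\gamma^2/N$ coefficients and the client-independent bias at every round length. For long rounds, adding clients can increase the bias. Extrapolating between $(\gamma,H)$ and $(\gamma/2,2H)$ reduces it to $O(\gamma^2)$ uniformly in $N$ and $H$.
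\end{abstract}

\section{Introduction}

In federated learning, clients save communication by taking many stochastic-gradient steps between synchronizations. When their objectives differ, these steps pull the local models toward different points. \Scaf{} \cite{karimireddy} counters this drift with one control vector per client.

The controls do not remove every systematic error. At a constant step size the iterates keep fluctuating, and a nonlinear gradient turns the fluctuations into a shift of the long-run mean, the \emph{stationary mean bias}. Mangold et al.\ \cite{mangoldS} found its leading term, of order $\gamma/N$. Tang and Peng \cite[Theorem~4.1]{TP1} then identified a term that client averaging leaves intact:
\begin{equation}\label{eq:TP}
b=\frac{\gamma}{N}B_{11}-\gamma^2\,\frac{(H-1)(5H-1)}{12H}A^{-1}T[C]+O_{H,d}\Big(\frac{\gamma^2}{N}+\gamma^3\Big).
\end{equation}
Here $A$ and $T$ are the second and third derivatives at the minimizer, and $C$ is the noise covariance.

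Equation~\eqref{eq:TP} requires objectives that agree up to linear terms, bounded additive noise with a common covariance, and fixed $H$. The algorithm, however, is meant for dissimilar clients, minibatch noise, and many local steps. All three extensions are listed as future directions in \cite{TP1}.

This paper makes the three extensions together and sharpens the remainder. We define a vector $\cB_{\gamma,N,H}$ from the clients' Hessians, third derivatives, and noise covariances at the minimizer, and prove
\begin{equation}\label{eq:intro}
b=\cB_{\gamma,N,H}+O\Big(\frac{\gamma^2}{N^2}+\gamma^2\min\{\gamma H,1\}\Big)
\quad\text{uniformly in } N,H,d\ge1.
\end{equation}

The contributions are as follows.
\begin{itemize}
\item \textbf{A uniform expansion with an optimal remainder.} We prove Equation~\eqref{eq:intro} with no restriction on $\gamma H$, and give a matching lower bound.
\item \textbf{Explicit coefficients.} For short rounds we compute the $\gamma^2$ and $\gamma^2/N$ coefficients for heterogeneous clients. For all round lengths we separate the local-update and control contributions.
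\item \textbf{Bias reduction.} Two runs with the same value of $\gamma H$ cancel the client-averaged and client-independent terms together, up to $O(\gamma^2)$.
\end{itemize}

\paragraph{Significance and scope.}
The improvement is strict even in the setting of Equation~\eqref{eq:TP}, where the remainder becomes $O_H(\gamma^2/N^2+\gamma^3)$. Outside that setting, new effects appear. The bias can be nonzero when the average objective is exactly quadratic, and it can grow with $N$. We assume full participation throughout and do not optimize the dependence of constants on the condition number.

\section{Related work}

\paragraph{Stationary-bias expansions.}
Dieuleveut, Durmus, and Bach \cite{dieuleveut} expanded the stationary mean of SGD and applied Richardson--Romberg extrapolation. This approach was carried to \FedAvg{} in \cite{mangoldF}, and the bias of \Scaf{} was studied in \cite{mangoldS,TP1}. The related finite-time iterate bias of local SGD is analyzed in \cite{glasgow}.

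A recent sequel by Tang and Peng \cite{TP2} adds a gain to the control update and studies long-run covariances. It resolves the factor $1-1/N$ in the \emph{difference} between the biases at two gains. Its nonlinear results keep the common curvature, bounded additive noise, and fixed $H$ of \cite{TP1}, and its expansion of an individual bias keeps the remainder in Equation~\eqref{eq:TP}. Table~\ref{tab:prior} compares the results for \Scaf{} itself, which has unit gain.

\begin{table}[htbp]
\centering\footnotesize
\caption{Expansions of the stationary mean bias of \Scaf{}.}\label{tab:prior}
\begin{tabular}{@{}lllll@{}}
\toprule
Analysis & Objectives & Noise & Local steps & Remainder\\
\midrule
\cite[Thm.~5.3]{mangoldS} & heterogeneous & state-dependent & $\gamma H$ small & $O(\gamma^2H+\gamma^{3/2})$\\
\cite{TP1,TP2} & equal up to linear terms & bounded additive & $H$ fixed & $O_{H,d}(\gamma^2/N+\gamma^3)$\\
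Theorem~\ref{thm:main} & heterogeneous & state-dependent & all $H$ & $O(\gamma^2/N^2+\gamma^2\min\{\gamma H,1\})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Stability and proof techniques.}
We measure the joint model--control state in the norm of \cite{mishchenko,mangoldS}. The contraction in \cite{mangoldS} needs $\gamma H(L+\mu)\le1$; a sharper analysis for quadratic objectives is given in \cite{mangoldQ}. We replace contraction between trajectories by the classical last-iterate inequality for gradient descent. Tovmasyan et al.\ \cite{tovmasyan} also apply that inequality to the corrected local objectives, for a different control rule (Option~I) and with $\gamma H$ limited by Hessian dissimilarity.

Expanding a recursion pathwise around its linearization is a standard perturbation method \cite{aguech}. The route from local second moments to the mean is that of \cite{TP1}. Two further devices appear for fixed $H$ in \cite{TP2}: inverting each client's local response before averaging, and separating the effect of one noise input on its own client from its $O(1/N)$ effect on the server. All estimates that we use are proved below.

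\section{Setting and preliminaries}\label{sec:setting}

\subsection{Objectives and stochastic-gradient model}

Write $\av{v_c}=N^{-1}\sum_{c=1}^Nv_c$ for a client average and $\|X\|_p=(\E\|X\|^p)^{1/p}$. Vectors carry the Euclidean norm, and matrices and multilinear maps carry operator norms. Client $c$ has an objective $f_c\in C^5(\R^d)$ with
\begin{equation}\label{eq:A1}
0\prec\mu I\preceq\nabla^2f_c(y)\preceq LI,\qquad \|\nabla^kf_c(y)\|\le L_1\quad(k=3,4,5)
\end{equation}
for all $y$. We place the minimizer of $f=\av{f_c}$ at the origin. No bound on the gradients $\nabla f_c(0)$ is assumed.

At step $h$ of round $t$, client $c$ observes $\nabla f_c(y)+\eps_c(y,\zeta_{t,c,h})$. The samples $\zeta_{t,c,h}$ are independent of each other and of the initial state, and their law depends only on $c$. The noise is continuous in $y$. For some $p\ge6$, some matrices $J_c(\zeta)$, and all $y$, it satisfies
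\begin{equation}\label{eq:A2}
\begin{gathered}
\E\eps_c(y,\zeta)=0,\qquad \|\eps_c(y,\zeta)\|_p\le\sigma(1+\|y\|),\\
\|J_c(\zeta)y\|_2\le\sigma\|y\|,\qquad
\|\eps_c(y,\zeta)-\eps_c(0,\zeta)-J_c(\zeta)y\|_2\le\sigma\|y\|^2 .
\end{gathered}
\end{equation}
Bounded additive noise is the case $J_c=0$. Ridge-regularized logistic regression with bounded features and minibatch gradients is also covered, for any partition of the data.

Set
\[
A_c=\nabla^2f_c(0),\qquad T_c=\nabla^3f_c(0),\qquad C_c=\E[\eps_c(0,\zeta)\eps_c(0,\zeta)^\top],
\]
and let $A,T,C$ be their client averages. Contractions are written $(T_c[M])_i=\sum_{j,k}(T_c)_{ijk}M_{jk}$ and $T_c[v,w]=T_c[vw^\top]$. The matrices $S,S',S_\gamma$ solve
\begin{equation}\label{eq:lyap}
AS+SA=C,\qquad AS'+S'A=ASA,\qquad AS_\gamma+S_\gamma A-\gamma AS_\gamma A=C .
\end{equation}

\subsection{SCAFFOLD and matched FedAvg updates}

The state consists of a server model $x$ and controls $\xi_c$ with $\av{\xi_c}=0$. As in \cite{mangoldS,TP1}, a round starts from $\theta_{c,0}=x$ and performs
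\begin{align}
\theta_{c,h+1}&=\theta_{c,h}-\gamma\{\nabla f_c(\theta_{c,h})+\xi_c+\eps_c(\theta_{c,h},\zeta_{c,h})\},\qquad 0\le h<H,\label{eq:local}\\
x^+&=\av{\theta_{c,H}},\qquad \xi_c^+=\xi_c+\frac{\theta_{c,H}-x^+}{\gamma H}.\label{eq:server}
\end{align}
Matched \FedAvg{} keeps $\xi_c=0$ in every round.

\subsection{Stationary mean bias and coefficient notation}

For an invariant law $\pi$ of \Scaf{}, the bias is $b_{\gamma,N,H}=\E_\pi[x]$. We define $b^{\FedAvg}_{\gamma,N,H}$ likewise. Uniqueness of $\pi$ is known for short rounds under the assumptions of \cite{mangoldS}. We neither prove nor need it in general, since our statements hold for \emph{every} invariant law.

Let $P_c=I-\gamma A_c$ and
\begin{equation}\label{eq:matrices}
\begin{gathered}
W_{c,h}=\frac1H\sum_{\ell<h}P_c^\ell,\qquad R_c=I-W_{c,H},\qquad
\Omega_{c,h}=(HW_{c,H})^{-1}P_c^{H-1-h},\\
V_{c,h}=\gamma^2\sum_{\ell<h}P_c^\ell C_cP_c^\ell,\qquad Q_c=\sum_{n\ge0}R_c^nV_{c,H}R_c^n .
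\end{gathered}
\end{equation}
Sums over local steps start at zero, so $\sum_{h<H}\Omega_{c,h}=I$. We drop the index $c$ from matrices common to all clients.

The \emph{linearized chain} is \Scaf{} run with the oracle $A_cy+\eps_c(0,\zeta)$. With $u_c=\gamma H\xi_c$, it reads $x^++u_c^+=P_c^Hx+R_cu_c+\eta_c$, where the $\eta_c$ are independent and centered with covariances $V_{c,H}$. This recursion is stable by Lemma~\ref{lem:det}. Its stationary local covariances
\[
M_{c,h}=V_{c,h}+\operatorname{Cov}(P_c^hx-W_{c,h}u_c)
\]
are therefore given by one discrete Lyapunov equation.

From now on, $\gamma_0$, $K$, and all $O(\cdot)$ constants depend only on $(\mu,L,L_1,\sigma,p)$ unless stated otherwise. In particular, they do not depend on $N$, $H$, or $d$.

\section{Main results}

We first state the general expansion and evaluate it for short and for long rounds. We then show that its remainder is optimal and use it to reduce the bias. Theorem~\ref{thm:main} is proved in Appendix~\ref{app:A} and the other statements in Appendix~\ref{app:B}.

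\subsection{A uniform expansion for SCAFFOLD}

\begin{theorem}[Stationary mean bias for all client and local-step counts]\label{thm:main}
Assume Equations~\eqref{eq:A1} and~\eqref{eq:A2}, and define
\begin{equation}\label{eq:B}
\cB_{\gamma,N,H}=-\frac12A^{-1}\av{\sum_{h<H}\Omega_{c,h}T_c[M_{c,h}]}.
\end{equation}
There are $\gamma_0>0$ and $K<\infty$ such that the following holds for all $N,H,d\ge1$ and $0<\gamma\le\gamma_0$. \Scaf{} has an invariant law, every invariant law has a finite $p$th moment, and its bias satisfies
\begin{equation}\label{eq:main}
\boxed{\ \|b_{\gamma,N,H}-\cB_{\gamma,N,H}\|\le K\gamma^2\Big(\frac1{N^2}+\min\{\gamma H,1\}\Big).\ }
\end{equation}
If $p\ge8$ and $\E[\eps_c(0,\zeta)^{\otimes3}]=0$ for all $c$, the right side improves to
\begin{equation}\label{eq:sym}
K\gamma^2\Big(\frac1{N^2}+\min\{\gamma H,1\}^2\Big).
\end{equation}
The same bounds hold for $\limsup_{t\to\infty}\|\E x_t-\cB_{\gamma,N,H}\|$ from any deterministic initial state.
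\end{theorem}

The main term is $O(\gamma/N+\gamma\min\{\gamma H,1\})$, and the remainder is smaller than this scale by at least a factor of order $\gamma$ in every regime. Expanding the main term for small $\gamma H$ gives the direct successor of Equation~\eqref{eq:TP}.

\begin{corollary}[Second-order coefficients for heterogeneous clients]\label{cor:poly}
Let $\alpha_H=(H-1)(5H-1)/(12H)$. In the setting of Theorem~\ref{thm:main},
\begin{equation}\label{eq:poly}
b_{\gamma,N,H}=\frac\gamma NB_{11}+\gamma^2B_{20}(H)+\frac{\gamma^2}NB_{21}(H)+O\Big(\frac{\gamma^2}{N^2}+\gamma^3H^2\Big),
\end{equation}
where
\begin{gather*}
B_{11}=-\tfrac12A^{-1}T[S],\qquad B_{20}(H)=-\alpha_HA^{-1}\av{T_c[C_c]},\\
B_{21}(H)=-\tfrac12A^{-1}T[S']+\alpha_HA^{-1}\big(2\av{T_c[C_c]}-T[C]\big).
\end{gather*}
\end{corollary}

For $T_c=T$ and fixed $H$, this implies Equation~\eqref{eq:TP}. In general,
\[
\av{T_c[C_c]}=T[C]+\av{(T_c-T)[C_c-C]}.
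\]
The last term is a covariance, across clients, between third derivative and noise. It can be nonzero when $f$ is quadratic, in which case both explicit terms of Equation~\eqref{eq:TP} vanish.

\subsection{Local-update and control contributions for long rounds}

Equation~\eqref{eq:poly} stops being informative once $\gamma H$ is of order one. The client-independent bias is then described by
\[
\cB^{\loc}=-\frac12A^{-1}\av{\sum_{h<H}\Omega_{c,h}T_c[V_{c,h}]},\qquad
\cB^{\ctrl}=-\frac12A^{-1}\av{\sum_{h<H}\Omega_{c,h}T_c[W_{c,h}Q_cW_{c,h}]}.
\]
Each term inside these averages involves only one client.

\begin{corollary}[Client-independent bias at every round length]\label{cor:long}
In the setting of Theorem~\ref{thm:main},
\[
b_{\gamma,N,H}=\cB^{\loc}+\cB^{\ctrl}+O\big(\gamma/N+\gamma^2\min\{\gamma H,1\}\big).
\]
If $A_c=A$ and $C_c=C$ for all $c$, then exactly
\begin{equation}\label{eq:closed}
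\cB_{\gamma,N,H}=-\frac\gamma{2N}A^{-1}T[S_\gamma]+\Big(1-\frac1N\Big)(\cB^{\loc}+\cB^{\ctrl}).
\end{equation}
\end{corollary}

As in \cite{TP1}, a comparison with \FedAvg{} identifies the part due to the controls.

\begin{theorem}[Matched FedAvg and attribution]\label{thm:fa}
Assume in addition that $f_c=f$ and $C_c=C$ for all $c$. Then Theorem~\ref{thm:main} holds for \FedAvg{}, with main term given by Equation~\eqref{eq:closed} without $\cB^{\ctrl}$. Hence $b_{\gamma,N,H}-b^{\FedAvg}_{\gamma,N,H}$ equals $(1-1/N)\cB^{\ctrl}$ up to a remainder of the order in Equation~\eqref{eq:main}, or in Equation~\eqref{eq:sym} under its extra hypotheses.
\end{theorem}

\begin{corollary}[Scalar bias profiles]\label{cor:scalar}
In the setting of Theorem~\ref{thm:fa}, let $d=1$ and fix $f$ and $C$. If $\gamma\to0$ and $\gamma HA\to\vartheta\in(0,\infty)$, then, uniformly in $N$, the bias of algorithm $\mathcal A$ is
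\[
\gamma B_{11}\Big\{\frac1N+\Big(1-\frac1N\Big)\Phi^{\mathcal A}(\vartheta)\Big\}+o(\gamma),
\]
where $\Phi^{\FedAvg}(\vartheta)=1-e^{-\vartheta}$ and
\[
\Phi^{\Scaf}(\vartheta)=1-e^{-\vartheta}+\frac{1+e^{-\vartheta}}{2\vartheta-1+e^{-\vartheta}}\Big(1+e^{-\vartheta}-\frac{2\vartheta}{e^\vartheta-1}\Big).
\]
\end{corollary}

Equation~\eqref{eq:TP} corresponds to the tangent $5\vartheta/3$ of $\Phi^{\Scaf}$ at zero. For large $\vartheta$ we have $\Phi^{\Scaf}(\vartheta)=1+1/(2\vartheta)+O(\vartheta^{-2})>1$; for example, $\Phi^{\Scaf}(4)\approx1.108$. When $B_{11}\ne0$, the leading \Scaf{} bias for such rounds therefore \emph{increases} in magnitude with $N$. That of \FedAvg{} always decreases, since $\Phi^{\FedAvg}<1$.

\subsection{Optimality of the remainder}

\begin{proposition}[Matching lower bound]\label{prop:lower}
Let $d=1$ and $f_c(y)=y^2+\cos y$. Let the noise be additive, with a common bounded centered law whose third moment is nonzero. Then $\cB_{\gamma,N,H}=0$. There are $a_1,\gamma_1>0$, depending only on the noise law, such that
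\[
|b_{\gamma,N,H}|\ge a_1\gamma^2\Big(\frac1{N^2}+\min\{\gamma H,1\}\Big)
\qquad\text{for all }N\ge1,\ H\ge2,\ 0<\gamma\le\gamma_1 .
\]
\end{proposition}

The objective $y^2/2$ with the same noise has the same $(A_c,T_c,C_c)$ and zero bias. Thus no formula built from these quantities can improve the order in Equation~\eqref{eq:main}.

\subsection{Extrapolation at fixed round length}

Richardson--Romberg extrapolation combines runs at two step sizes \cite{dieuleveut,mangoldF}. With $H$ fixed, $2b_{\gamma/2,N,H}-b_{\gamma,N,H}$ retains the term $-\gamma^2B_{20}(H)/2$, which is of order $\gamma^2H$. Keeping $\gamma H$ fixed removes the factor $H$.

\begin{proposition}[Uniform bias reduction]\label{prop:rr}
In the setting of Theorem~\ref{thm:main},
$\|2b_{\gamma/2,N,2H}-b_{\gamma,N,H}\|\le K\gamma^2$.
\end{proposition}

\section{Why the estimates are uniform in \texorpdfstring{$N$ and $H$}{N and H}}

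\subsection{Long rounds remain stable}

Without noise, a client runs gradient descent on a convex function tilted by its control. The last-iterate inequality bounds the inner product between the control and the local endpoint. This is precisely the cross term in the squared norm of the next state. The norm therefore decreases however long the round is (Lemma~\ref{lem:det}).

\subsection{One kernel bound determines every scale}

Let $G_{ij}$ be the linearized response of local iterate $i$ to the gradient error at step $j$. Lemma~\ref{lem:kernel} gives
\[
\sum_j\|G_{ij}\|^m=O\big((\gamma/N)^{m-1}+\gamma^{m-1}\min\{\gamma H,1\}\big),\qquad m=1,2,3 .
\]
The case $m=1$ shows that Taylor errors are amplified by at most a constant. The case $m=2$ gives the size of the covariances, and hence of the bias. The first correction is cubic in the noise, and its expectation involves only triples of equal indices. It is bounded by the case $m=3$, which is the remainder in Equation~\eqref{eq:main}.

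\section{Comparison with published simulations}

We ran no new simulations, but the sharper remainder can be checked against \cite[Appendix~C]{TP1}. At $H=4$, that study found an unexplained gap between $(b-b^{\FedAvg})/\gamma^2$ and its limit $-\frac7{16}A^{-1}T[C]$. Its noise is bounded and symmetric, so Equation~\eqref{eq:sym} applies. For fixed $H$,
\begin{align*}
H\Omega_h&=I+\gamma\big(h-\tfrac{H-1}2\big)A+O_H(\gamma^2),\\
W_hQW_h&=\gamma^2\tfrac{h^2}H\big\{C-\gamma\tfrac{h+H-2}2(AC+CA)+O_H(\gamma^2)\big\}.
\end{align*}
By Theorem~\ref{thm:fa}, the gap at $H=4$ is
\[
\frac7{16N}A^{-1}T[C]+\gamma\Big\{A^{-1}T[AC+CA]-\frac{15}{32}T[C]\Big\}+O(N^{-2}+\gamma^2).
\]
The instance has $A=\left(\begin{smallmatrix}1.2&0.2\\0.2&1\end{smallmatrix}\right)$, $C=\left(\begin{smallmatrix}1&0.2\\0.2&0.7\end{smallmatrix}\right)$, and $T[M]=\frac14(v^\top Mv)v$ with $v=(1,1)^\top/\sqrt2$. At the finest grid point, $\gamma=1/N=1/192$, the explicit terms give $(0.001591,\,0.002102)$. The reported absolute gaps are $(0.0015750,\,0.0020785)$. The two agree to about $1\%$ with no fitted parameter.

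\section{Conclusion and future directions}

The stationary mean bias of \Scaf{} is determined by the linearized covariances and the clients' third derivatives, up to a remainder of optimal order. This holds for heterogeneous objectives, state-dependent noise, and every number of local steps. Three questions are left open.
\begin{itemize}
\item \textbf{Partial participation:} client sampling makes the response kernel random.
\item \textbf{Other control gains:} we have not treated the damped controls of \cite{TP2}.
\item \textbf{Uniqueness for long rounds:} all invariant laws share the expansion, but we do not know whether there can be more than one.
\end{itemize}

\appendix

\section{Uniform estimates and the SCAFFOLD proof}\label{app:A}

We first bound the moments of the nonlinear chain, then estimate the linear response kernel, and finally combine the two in a Taylor expansion.

\subsection{Notation and elementary inputs}

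Put
\[
\tau=\gamma H,\quad \kappa=\min\{\tau,1\},\quad \lambda=\min\{1,1/\tau\},\quad \rho=\kappa\lambda,\quad
s=\frac\gamma N+\gamma\kappa,\quad r=\frac{\gamma^2}{N^2}+\gamma^2\kappa .
\]
We write $U\lesssim V$ for $U\le KV$. The letter $a\in(0,1)$ denotes a small constant with the same dependence as $K$; both may change between lines. We take $\gamma_0\le\min\{1,1/(2L)\}$ and decrease it finitely many times. Then
\[
\kappa=\tau\lambda,\qquad \rho=\min\{\kappa,\lambda\},\qquad \gamma^2\le s\le2\gamma,\qquad s^2+\gamma^3\le3r .
\]
Since $\sum_{h<H}(1-\gamma\mu)^h\lesssim\kappa/\gamma\lesssim\sum_{h<H}(1-\gamma L)^h$ and $e^{-\mu\tau}\lesssim\lambda$, we have
\begin{equation}\label{eq:elem}
\|W_{c,h}\|\lesssim\lambda,\qquad \sum_{h<H}\|\Omega_{c,h}\|\lesssim1,\qquad \|P_c^H\|\le(1-\gamma\mu)^H\lesssim\lambda .
\end{equation}

We use a standard dimension-free martingale inequality. If $m\ge2$ and $X,Y$ take values in a Euclidean space with $\E[Y\mid X]=0$, then
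\begin{equation}\label{eq:mart}
\|X+Y\|_m^2\le\|X\|_m^2+2K_m\|Y\|_m^2 .
\end{equation}
Indeed, Taylor's formula gives $K_m\ge1$, depending only on $m$, with
\[
\|x+y\|^m\le\|x\|^m+m\|x\|^{m-2}x^\top y+K_m(\|x\|^{m-2}\|y\|^2+\|y\|^m).
\]
The linear term has mean zero. By H\"older's inequality, the remaining terms have mean at most $(\|X\|_m^2+2K_m\|Y\|_m^2)^{m/2}$.

Center the objectives and controls by setting
\[
g_c(y)=f_c(y)-f_c(0)-\nabla f_c(0)^\top y,\qquad u_c=\tau(\xi_c+\nabla f_c(0)),\qquad z_c=x+u_c .
\]
Then $\nabla f_c+\xi_c=\nabla g_c+u_c/\tau$ and $\av{u_c}=0$. The array $z=(z_c)$ determines the state, and Equation~\eqref{eq:server} gives
\begin{equation}\label{eq:z}
z_c^+=u_c+\theta_{c,H},\qquad |z|^2:=\av{\|z_c\|^2}=\|x\|^2+\av{\|u_c\|^2}.
\end{equation}

\subsection{Stability for every round length}

\begin{lemma}[One noiseless round]\label{lem:det}
Let $\mu I\preceq\nabla^2g\preceq LI$, $g(0)=0$, and $\nabla g(0)=0$. For $x,u\in\R^d$, let $y_0=x$, $y_{h+1}=y_h-\gamma(\nabla g(y_h)+u/\tau)$, and $\Psi(x,u)=u+y_H$. Then $\Psi$ is $1$-Lipschitz in $x$, and
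\begin{align}
\|y_h\|&\le(1-\gamma\mu)^h\|x\|+K\lambda\|u\|\qquad(0\le h\le H),\label{eq:yh}\\
\|\Psi(x,u)\|^2&\le(1-a\kappa)\|x\|^2+(1-a\lambda)\|u\|^2 .\label{eq:Psi}
\end{align}
\end{lemma}

\begin{proof}
The map $y\mapsto y-\gamma\nabla g(y)$ fixes $0$ and is $(1-\gamma\mu)$-Lipschitz. This gives the Lipschitz claim and Equation~\eqref{eq:yh}.

Let $\xi=u/\tau$, $\phi(y)=g(y)+\xi^\top y$, and $v_h=\nabla\phi(y_h)$. Strong convexity and $\phi(0)=0$ give $v_h^\top y_h\ge\phi(y_h)+\frac\mu2\|y_h\|^2$, so
\[
\|y_{h+1}\|^2\le\|y_h\|^2-\gamma\mu\|y_h\|^2-2\gamma\phi(y_h)+\gamma^2\|v_h\|^2 .
\]
Since $\gamma L\le1/2$, the descent lemma gives $\phi(y_h)\ge\phi(y_H)+\frac34\gamma\sum_{\ell=h}^{H-1}\|v_\ell\|^2$. Insert this, sum over $h<H$, and use $\tau\phi(y_H)\ge u^\top y_H$. Adding $\|u\|^2$ to both sides yields
\[
\|u+y_H\|^2\le\|x\|^2+\|u\|^2-\mathcal D,\qquad
\mathcal D=\gamma\sum_{h<H}\Big(\mu\|y_h\|^2+\frac{\gamma(h+1)}2\|v_h\|^2\Big).
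\]

It remains to bound $\mathcal D$ from below. We have $\|\xi\|\le\|v_h\|+L\|y_h\|$. Each summand with $h+1\ge H/2$ is therefore at least $a\kappa\|\xi\|^2$, and there are at least $H/2$ of them. Hence $\mathcal D\gtrsim\tau\kappa\|\xi\|^2=\lambda\|u\|^2$.

Next, $\|y_h\|\ge(1-\gamma L)^h\|x\|-\gamma h\|\xi\|$. If $\gamma h<\kappa$, this gives $\|x\|\le e^{2L}(\|y_h\|+\lambda\|u\|)$. There are at least $\kappa/\gamma$ such indices, all below $H$. Squaring and averaging over them gives $\kappa\|x\|^2\lesssim\mathcal D+\kappa\lambda^2\|u\|^2\lesssim\mathcal D$.
\end{proof}

For an array $e=(e_{t,c,h})$ of vectors in $L^m$, with $t\ge0$ and $0\le h<H$, define
\[
\lsn{e}_m=\limsup_{t\to\infty}\max_{c,h}\|e_{t,c,h}\|_m .
\]

\begin{lemma}[Coarse moments]\label{lem:coarse}
An invariant law exists, and every invariant law has a finite $p$th moment. From any initial state in $L^p$, all iterates lie in $L^p$ and $\lsn{\theta}_p\lesssim\sqrt\gamma$.
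\end{lemma}

\begin{proof}
\emph{One round from a deterministic state.}
Let $y_{c,h}$ and $\Psi_c$ be as in Lemma~\ref{lem:det} for $(g_c,x,u_c)$, and set $D_{c,h}=\theta_{c,h}-y_{c,h}$. Equations~\eqref{eq:A2} and~\eqref{eq:mart} give, for small $\gamma$,
\begin{align*}
\|D_{c,h+1}\|_p^2&\le(1-\gamma\mu)^2\|D_{c,h}\|_p^2+K\gamma^2(1+\|y_{c,h}\|^2+\|D_{c,h}\|_p^2)\\
&\le(1-\gamma\mu)\|D_{c,h}\|_p^2+K\gamma^2(1+\|y_{c,h}\|^2).
\end{align*}
By Equation~\eqref{eq:yh},
\begin{equation}\label{eq:Dh}
\|D_{c,h}\|_p^2\lesssim\gamma\kappa(1+\lambda^2\|u_c\|^2)+\gamma^2he^{-\mu\gamma h}\|x\|^2
\lesssim\gamma(1+\|x\|^2+\lambda^2\|u_c\|^2).
\end{equation}
Write $\Lambda_c=1+\lambda\|x\|+\lambda\|u_c\|$. We claim that
\begin{equation}\label{eq:DH}
\|D_{c,H}\|_p\lesssim\sqrt{\gamma\kappa}\,\Lambda_c,\qquad \|\E D_{c,H}\|\lesssim\kappa\sqrt\gamma\,\Lambda_c .
\end{equation}
The first bound follows from Equation~\eqref{eq:Dh} and $\tau e^{-\mu\tau}\lesssim\kappa\lambda^2$. It implies the second when $\tau\ge1$. When $\tau\le1$, use Equation~\eqref{eq:Dh} and $\|\E D_{c,H}\|\le\gamma L\sum_{h<H}\|D_{c,h}\|_p$, which holds because the noise is centered.

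\emph{The averaged state.}
Let $Z=\lambda|z|$. We have $z_c^+=\Psi_c(x,u_c)+\E D_{c,H}+(D_{c,H}-\E D_{c,H})$. Apply Equation~\eqref{eq:mart} in the norm $|\cdot|$, noting that $\||D_{\cdot,H}|\|_p^2\le\av{\|D_{c,H}\|_p^2}$ by Minkowski's inequality. Equations~\eqref{eq:z}, \eqref{eq:Psi}, and~\eqref{eq:DH} give, for small $\gamma$,
\[
\|Z^+\|_p^2\le\big\{(1-a\rho)Z+K\rho\sqrt\gamma(1+Z)\big\}^2+K\rho\gamma(1+Z)^2
\le(1-\tfrac a4\rho)Z^2+K\rho\gamma .
\]
For a random state, conditioning and Minkowski's inequality in $L^{p/2}$ give the final bound with $\|Z\|_p$ in place of $Z$. Thus $\limsup_t\|Z_t\|_p\lesssim\sqrt\gamma$.

The chain is Feller because the noise is continuous in $y$, so the Krylov--Bogoliubov theorem provides an invariant law. For any invariant $\pi$ and any $n$, we have $\E_\pi\min\{Z^p,n\}=\int\E_z\min\{Z_t^p,n\}\,\pi(dz)$. The reverse Fatou lemma bounds this by $K\gamma^{p/2}$. Letting $n\to\infty$ shows that $\pi$ has a finite $p$th moment.

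\emph{Individual clients.}
Averaging the endpoints and using Equations~\eqref{eq:elem}, \eqref{eq:yh}, and~\eqref{eq:DH} gives $\|x_{t+1}\|_p\lesssim\sqrt\gamma+\|Z_t\|_p$. Hence $\limsup_t\|x_t\|_p\lesssim\sqrt\gamma$. Next, $u_c^+=\Psi_c(x,u_c)+D_{c,H}-x^+$, and Lemma~\ref{lem:det} gives $\|\Psi_c(x,u_c)\|\le\|x\|+(1-a\lambda)\|u_c\|$. Therefore
\[
\|u_c^+\|_p\le(1-a\lambda+K\sqrt\gamma\lambda)\|u_c\|_p+K(\sqrt\gamma+\|x\|_p+\|x^+\|_p).
\]
For small $\gamma$ this gives $\limsup_t\lambda\|u_{t,c}\|_p\lesssim\sqrt\gamma$ for every $c$. Equations~\eqref{eq:yh} and~\eqref{eq:Dh} finish the proof.
\end{proof}

\subsection{The linear response kernel}

Consider the forced linear recursion
\begin{equation}\label{eq:forced}
\begin{gathered}
\theta_{t,c,0}=x_t,\qquad \theta_{t,c,h+1}=P_c\theta_{t,c,h}-u_{t,c}/H-\gamma e_{t,c,h},\\
x_{t+1}=\av{\theta_{t,c,H}},\qquad u_{t+1,c}=u_{t,c}+\theta_{t,c,H}-x_{t+1}.
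\end{gathered}
\end{equation}
Index its \emph{sites} by $i=(t,c,h)$ and $j=(t',k,\ell)$ with $h,\ell<H$. From the zero state, the solution is $(Ge)_i=\sum_jG_{ij}e_j$, where the deterministic matrices $G_{ij}$ depend on $t,t'$ only through $n=t-t'-1$. Define
\[
G^{\loc}_{ij}=\begin{cases}
-\gamma P_c^{h-1-\ell},&k=c,\ t'=t,\ \ell<h,\\
\gamma W_{c,h}R_c^nP_c^{H-1-\ell},&k=c,\ t'<t,\\
0,&\text{otherwise},
\end{cases}
\qquad G^{\glob}=G-G^{\loc}.
\]

\begin{lemma}[Kernel bounds]\label{lem:kernel}
We have $\|G^{\loc}_{ij}\|\lesssim\gamma$ and $\|G^{\glob}_{ij}\|\lesssim\gamma/N$. For every $i$,
\[
\sum_j\|G^{\loc}_{ij}\|\lesssim\kappa,\qquad \sum_j\|G^{\glob}_{ij}\|\lesssim1 .
\]
Consequently,
\begin{equation}\label{eq:G123}
\sum_j\|G_{ij}\|\lesssim1,\qquad\sum_j\|G_{ij}\|^2\lesssim s,\qquad\sum_j\|G_{ij}\|^3\lesssim r .
\end{equation}
\end{lemma}

\begin{proof}
In a round without forcing,
\begin{equation}\label{eq:free}
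\theta_{c,h}=P_c^hx-W_{c,h}u_c,\qquad z_c^+=P_c^Hx+R_cu_c .
\end{equation}
Lemma~\ref{lem:det}, applied to $y^\top A_cy/2$, shows that this map contracts $|z|$ by a factor $1-a\rho$ and that $\|R_c\|\le1-a\lambda$. Moreover,
\begin{equation}\label{eq:diff}
\|R_c-R_k\|+\|P_c^H-P_k^H\|\lesssim\rho .
\end{equation}
Indeed, $R_c$ and $I-P_c^H$ are $O(\tau)$ when $\tau\le1$, while $I-R_c$ and $P_c^H$ are $O(\lambda)$ when $\tau\ge1$.

Apply a single input $e$ at $j=(t',k,\ell)$. During round $t'$ only client $k$ moves, so $G^{\glob}_{ij}=0$ for $t\le t'$. The next round starts from $z_c=\mathbf 1_{c=k}v$, where $v=-\gamma P_k^{H-1-\ell}e$. Write the state $n$ rounds after that as
\begin{equation}\label{eq:ansatz}
x_n=\frac{\tilde x_n}N,\qquad u_{n,c}=\Big(\mathbf 1_{c=k}-\frac1N\Big)R_k^nv+\frac{\tilde u_{n,c}}N .
\end{equation}
Then $\av{\tilde u_{n,c}}=0$, $\tilde x_0=v$, and $\tilde u_{0,c}=0$. Substitution in Equation~\eqref{eq:free} shows that $\tilde z_{n,c}=\tilde x_n+\tilde u_{n,c}$ satisfies
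\begin{equation}\label{eq:tilde}
\tilde z_{n+1,c}=P_c^H\tilde x_n+R_c\tilde u_{n,c}+(R_k-R_c)R_k^nv .
\end{equation}

Normalize $\|v\|=1$. The last term is $O(\rho e^{-a\rho n})$. A nonnegative sequence with $\beta_0\le1$ and $\beta_{n+1}\le(1-a\rho)\beta_n+K\rho e^{-a\rho n}$ satisfies $\beta_n\lesssim(1+\rho n)e^{-a\rho n}\lesssim e^{-a\rho n/2}$. After decreasing $a$, we thus have $|\tilde z_n|\lesssim e^{-a\rho n}$.

The zero sum and Equation~\eqref{eq:diff} give $\av{R_c\tilde u_{n,c}}=\av{(R_c-R_1)\tilde u_{n,c}}=O(\rho e^{-a\rho n})$. Splitting Equation~\eqref{eq:tilde} into its client average and the deviation from that average now yields
\[
\tilde x_{n+1}=\av{P_c^H}\tilde x_n+O(\rho e^{-a\rho n}),\qquad
\tilde u_{n+1,c}=R_c\tilde u_{n,c}+O(\rho e^{-a\rho n}).
\]
The first relation and Equation~\eqref{eq:elem} give $\|\tilde x_n\|\lesssim\lambda e^{-a\rho n}$ for $n\ge1$. The second gives $\max_c\|\tilde u_{n,c}\|\lesssim e^{-a\rho n}$, again with a smaller $a$. Inserting Equation~\eqref{eq:ansatz} in Equation~\eqref{eq:free}, we obtain for $t'<t$
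\begin{align*}
\|G^{\glob}_{ij}\|&\lesssim\frac\gamma N(1-\gamma\mu)^{H-1-\ell}\big(\mathbf 1_{n=0}+\lambda e^{-a\rho n}\big),\\
\|G^{\loc}_{ij}\|&\lesssim\mathbf 1_{c=k}\,\gamma(1-\gamma\mu)^{H-1-\ell}\lambda e^{-a\lambda n}.
\end{align*}
Summing over $(k,\ell,n)$ gives $O(\kappa(1+\lambda/\rho))=O(1)$ and $O(\kappa)$, respectively. The same-round part of $G^{\loc}$ also sums to $O(\kappa)$. Multiplying these sums by powers of the entrywise bounds proves Equation~\eqref{eq:G123}.
\end{proof}

Order the sites lexicographically in $(t,h,c)$, and use the filtration generated by the initial state and the samples in this order. Inputs at finitely many sites have vanishing influence as $t\to\infty$. Equations~\eqref{eq:mart} and~\eqref{eq:G123} therefore give
\begin{equation}\label{eq:ops}
\begin{aligned}
\lsn{Ge}_m&\lesssim\lsn{e}_m&&\text{for }m\ge1,\\
\lsn{Ge}_m&\lesssim\sqrt s\,\lsn{e}_m&&\text{for fixed $m\ge2$ and martingale differences $e$.}
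\end{aligned}
\end{equation}

\begin{lemma}[Mean balance]\label{lem:balance}
For a deterministic input $e_{t,c,h}=\nu_{c,h}$ that is the same in every round, the server model in Equation~\eqref{eq:forced} converges to $-A^{-1}\av{\sum_{h<H}\Omega_{c,h}\nu_{c,h}}$.
\end{lemma}

\begin{proof}
The round map is an affine contraction. At its fixed point the controls do not change, so $\theta_{c,H}=x$ for all $c$. That is,
\[
(I-P_c^H)x+W_{c,H}u_c+\gamma\sum_{h<H}P_c^{H-1-h}\nu_{c,h}=0 .
\]
Since $I-P_c^H=\tau W_{c,H}A_c$, this is equivalent to $A_cx+u_c/\tau+\sum_h\Omega_{c,h}\nu_{c,h}=0$. Average over $c$.
\end{proof}

\subsection{Signed Taylor expansion and proof of Theorem~\ref{thm:main}}\label{app:main}

Lemma~\ref{lem:coarse} gives the claims about existence and moments. We now take $p=6$ for Equation~\eqref{eq:main} and $p=8$ for Equation~\eqref{eq:sym}. Start from any state in $L^p$; this covers deterministic and stationary starts.

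Let $q_c(y)=\nabla g_c(y)-A_cy$. In the arrays below, $q$, $\eps$, $J$, $T_c$, and $T_c^{(4)}=\nabla^4f_c(0)$ are evaluated with the client and sample of the site concerned. Equation~\eqref{eq:A2} implies $\E J_c=0$, by letting $y\to0$. It also implies $\|\eps_c(y,\zeta)-\eps_c(0,\zeta)\|_2\le3\sigma\|y\|$, by treating $\|y\|\le1$ and $\|y\|>1$ separately.

\Scaf{} is Equation~\eqref{eq:forced} with $e=q(\theta)+\eps(\theta)$. Hence
\begin{equation}\label{eq:duhamel}
\theta=\theta^{\rm init}+Gq(\theta)+G\eps(\theta),
\end{equation}
where the unforced solution satisfies $\lsn{\theta^{\rm init}}_p=0$. Define
\[
X=G\eps(0),\qquad w=\theta-X,\qquad Y=G\big(\tfrac12T_c[X,X]+JX\big),\qquad \delta=\sqrt s+\gamma^{p/8}.
\]
The vectors $\theta_j$ and $X_j$ are determined before $\zeta_j$ is drawn. Thus $\eps(\theta)$, $\eps(0)$, $J\theta$, and $JX$ are martingale differences.

\emph{Three pathwise estimates.}
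We have $\|q_c(y)\|\lesssim\min\{\|y\|,\|y\|^2\}\le\|y\|^{p/4}$, so Lemma~\ref{lem:coarse} gives $\lsn{q(\theta)}_4\lesssim\gamma^{p/8}$ and $\lsn{\eps(\theta)}_4\lesssim1$. Equations~\eqref{eq:ops} and~\eqref{eq:duhamel} then give, in turn,
\begin{equation}\label{eq:est12}
\lsn{\theta}_4+\lsn{X}_4\lesssim\delta,\qquad
\lsn{w}_2\lesssim\lsn{\theta}_4^2+\sqrt s\,\lsn{\theta}_2\lesssim\delta^2 .
\end{equation}
Next,
\[
w-Y=\theta^{\rm init}+G\big(q(\theta)-\tfrac12T_c[X,X]\big)+G\big(\eps(\theta)-\eps(0)-J\theta+Jw\big).
\]
The first input has norm $O(\|\theta\|^3+\|w\|\|\theta+X\|)$. H\"older's inequality and Equations~\eqref{eq:A2} and~\eqref{eq:ops} yield
\begin{equation}\label{eq:est3}
\lsn{w-Y}_{4/3}\lesssim\lsn{\theta}_4^3+\lsn{w}_2\lsn{\theta+X}_4+\sqrt s\big(\lsn{\theta}_4^2+\lsn{w}_2\big)\lesssim\delta^3 .
\end{equation}

\emph{Expansion of the nonlinear input.}
Taylor's theorem gives
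\[
q(\theta)=\tfrac12T_c[X,X]+T_c[X,Y]+\tfrac16T_c^{(4)}[X,X,X]+\mathcal R,
\]
where
\[
\|\mathcal R\|\lesssim\|X\|\|w-Y\|+\|w\|^2+\|w\|(\|\theta\|^2+\|X\|^2)+\|\theta\|^4 .
\]
By Equations~\eqref{eq:est12} and~\eqref{eq:est3}, $\lsn{\mathcal R}_1\lesssim\delta^4\lesssim s^2+\gamma^{p/2}$. This is $O(r)$ for $p=6$ and $O(s^2)$ for $p=8$.

\emph{The cubic terms.}
Write $\eps_j$ for the entries of $\eps(0)$, which are independent and centered. A trilinear expression in them has mean zero unless all three sites coincide. Therefore
\[
\big\|\E T_c^{(4)}[X_i,X_i,X_i]\big\|\lesssim\sum_j\|G_{ij}\|^3\lesssim r .
\]
For the same reason, the quadratic input of $Y_i$ contributes to $\|\E T_c[X_i,Y_i]\|$ at most
\[
K\sum_l\|G_{il}\|\sum_j\|G_{ij}\|\|G_{lj}\|^2\lesssim r ,
\]
by H\"older's inequality and Equation~\eqref{eq:G123}. Both contributions vanish if all third moments of $\eps_j$ vanish.

The input $JX$ contributes terms $\E T_c[G_{ij}\eps_j,\,G_{il}J_lG_{lj'}\eps_{j'}]$, with $j'\ne l$ because $G_{ll}=0$. At least one of the sites $l,j'$ occurs only once among $j,l,j'$. Its factor is centered and independent of the other two, so each such term is zero.

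\emph{Conclusion.}
The array $X$ is the linearized chain started at zero, so $\E[X_{t,c,h}X_{t,c,h}^\top]\to M_{c,h}$. With $\nu_{c,h}=\frac12T_c[M_{c,h}]$, we have shown that $\lsn{\E q(\theta)-\nu}_1\lesssim r$, and that this improves to $s^2$ under the extra hypotheses. Take expectations in Equation~\eqref{eq:duhamel} at $h=0$, where $\theta_{t,c,0}=x_t$. The noise term has mean zero. Lemma~\ref{lem:balance} identifies the limit of $G\nu$ as $\cB_{\gamma,N,H}$, and Equation~\eqref{eq:ops} bounds $G(\E q(\theta)-\nu)$. This proves the bounds on $\limsup_t\|\E x_t-\cB_{\gamma,N,H}\|$. For a stationary start, $\E x_t=b_{\gamma,N,H}$ for all $t$. \qed

\section{Coefficient formulas, FedAvg, optimality, and extrapolation}\label{app:B}

Errors in covariance matrices are measured in the trace norm $\|\cdot\|_*$. This keeps the constants dimension-free, since $\|C_c\|_*\le\sigma^2$ and $\|T_c[M]\|\le L_1\|M\|_*$. For a linear form $U=\sum_jU_j\eps_j$ with deterministic matrix coefficients, put $\|U\|_{\ell^1}=\sum_j\|U_j\|$ and $\|U\|_{\ell^\infty}=\sup_j\|U_j\|$. Independence gives
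\begin{equation}\label{eq:l1linf}
\|\E[U\widehat U^\top]\|_*\le\sigma^2\|U\|_{\ell^1}\|\widehat U\|_{\ell^\infty}.
\end{equation}
Unless stated otherwise, $X$ now denotes the stationary linearized chain, obtained by summing $G_{ij}\eps_j$ over all rounds $t'\in\mathbb Z$. Lemma~\ref{lem:kernel} gives $\|X_i\|_{\ell^1}\lesssim1$, $\|X_i\|_{\ell^\infty}\lesssim\gamma$, and $\|M_{c,h}\|_*\lesssim s$. In particular, $\cB_{\gamma,N,H}=O(s)$.

\subsection{Proof of Corollary~\ref{cor:poly}}

Note that $\gamma^3H^2=\gamma\tau^2$. If $\tau>1$, the bias and every explicit term in Equation~\eqref{eq:poly} are $O(\gamma\tau^2)$, so we assume $\tau\le1$. Let a bar denote a client average and a superscript $-$ the previous round. Set
\[
\Delta_{c,h}=X_{c,h}-\bar X_h,\qquad\tilde\eps_{c,h}=\eps_{c,h}-\bar\eps_h,\qquad m_{c,h}=A_cX_{c,h}-\av{A_kX_{k,h}} .
\]
The covariance of $\tilde\eps_{c,h}$ is $\tilde C_c=(1-2/N)C_c+C/N$.

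\emph{Client deviations.}
The control update gives
\begin{equation}\label{eq:control}
\frac{u_c}\tau=-\frac1H\sum_{\ell<H}(m^-_{c,\ell}+\tilde\eps^{\,-}_{c,\ell}).
\end{equation}
Thus $\|u_c/\tau\|_{\ell^1}\lesssim1$, and each local step has $\ell^1$ norm $O(\gamma)$. Any two iterates in consecutive rounds therefore differ by $O(\tau)$ in $\ell^1$. Equation~\eqref{eq:control} also gives $\Delta_{c,h}=\Delta^0_{c,h}+\Delta^1_{c,h}$, where
\[
\Delta^0_{c,h}=-\gamma\sum_{\ell<h}\tilde\eps_{c,\ell}+\frac{\gamma h}H\sum_{\ell<H}\tilde\eps^{\,-}_{c,\ell},\qquad
\Delta^1_{c,h}=-\frac\gamma H\sum_{\ell<h}\sum_{\ell'<H}(m_{c,\ell}-m^-_{c,\ell'}).
\]
Their $\ell^1$ norms are $O(\tau)$ and $O(\tau^2)$, and their $\ell^\infty$ norms are $O(\gamma)$. By Equation~\eqref{eq:l1linf},
\[
\E[\Delta_{c,h}\Delta_{c,h}^\top]=\gamma^2(h+h^2/H)\tilde C_c+O(\gamma\tau^2).
\]

\emph{Cross covariance.}
Write $\bar X_h=x^--\gamma\sum_{\ell<H}\bar\eps^{\,-}_\ell-\gamma\sum_{\ell<h}\bar\eps_\ell+E_h$. The term $E_h$ is a sum of at most $2H$ vectors of the form $-\gamma\av{A_kX_k}$, so $\|E_h\|_{\ell^\infty}\lesssim\gamma\tau$. The vector $\Delta^0_{c,h}$ is independent of $x^-$. Its covariance with the two noise sums together is $\gamma^2(h-\frac hHH)\E[\tilde\eps_c\bar\eps^\top]=0$. Hence
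\[
\E[\Delta_{c,h}\bar X_h^\top]=\E[\Delta^0_{c,h}E_h^\top]+\E[\Delta^1_{c,h}\bar X_h^\top]=O(\gamma\tau^2).
\]

\emph{The client mean.}
With $P=I-\gamma A$, the recursion $\bar X_{h+1}=P\bar X_h-\gamma\av{A_c\Delta_{c,h}}-\gamma\bar\eps_h$ continues across rounds, because $\bar X_H=x^+$. The covariance $\Sigma_h$ of $\bar X_h$ therefore satisfies
\[
\Sigma_{h+1}=P\Sigma_hP+\gamma^2C/N+O(\gamma^2\tau^2+\gamma^3\tau).
\]
Iterate into the past, using $\gamma\le\tau$, $\|P\|\le1-\gamma\mu$, and $S_\gamma=\gamma\sum_{n\ge0}P^nCP^n$. This gives $\Sigma_h=(\gamma/N)S_\gamma+O(\gamma\tau^2)$.

\emph{Assembly.}
The inverse of $M\mapsto AM+MA$ is $M\mapsto\int_0^\infty e^{-tA}Me^{-tA}dt$, which is bounded by $1/(2\mu)$ in trace norm. Equation~\eqref{eq:lyap} thus gives $S_\gamma=S+\gamma S'+O(\gamma^2)$, and
\[
M_{c,h}=\frac\gamma N(S+\gamma S')+\gamma^2\Big(h+\frac{h^2}H\Big)\tilde C_c+O(\gamma\tau^2).
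\]
Insert this in Equation~\eqref{eq:B}. For the first term use $\sum_h\Omega_{c,h}=I$. For the second use $H\Omega_{c,h}=I+O(\tau)$ and $\frac1{2H}\sum_{h<H}(h+h^2/H)=\alpha_H$. For the error use Equation~\eqref{eq:elem}. The result is Equation~\eqref{eq:poly} for $\cB_{\gamma,N,H}$. Theorem~\ref{thm:main} transfers it to the bias, since $\gamma^2\kappa\le\gamma\tau^2$. \qed

\subsection{Proofs of Corollary~\ref{cor:long}, Theorem~\ref{thm:fa}, and Corollary~\ref{cor:scalar}}

\begin{proof}[Proof of Corollary~\ref{cor:long}]
The covariance of $\sum_jG^{\loc}_{ij}\eps_j$ is $V_{c,h}+W_{c,h}Q_cW_{c,h}$. By Lemma~\ref{lem:kernel} and Equation~\eqref{eq:l1linf}, it differs from $M_{c,h}$ by $O(\gamma/N)$. Theorem~\ref{thm:main} gives the first claim.

If $A_c=A$ for all $c$, Equation~\eqref{eq:tilde} gives $\tilde u_n=0$ and $\tilde x_n=P^{Hn}v$. Hence
\begin{equation}\label{eq:split}
G_{ij}=\frac1NG^{\rm sgd}_{ij}+\Big(\mathbf 1_{c=k}-\frac1N\Big)G^\circ_{ij}.
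\end{equation}
Here $G^\circ$ is $G^{\loc}$ without the restriction $k=c$. Also $G^{\rm sgd}_{ij}=-\gamma P^{(t-t')H+h-1-\ell}$ when the exponent is nonnegative, and it is zero otherwise. Neither kernel depends on $c$ or $k$. Over $k$, the weights $\mathbf 1_{c=k}-1/N$ sum to $0$ and their squares sum to $1-1/N$. If also $C_c=C$, then
\[
M_{c,h}=\frac\gamma NS_\gamma+\Big(1-\frac1N\Big)(V_h+W_hQW_h),
\]
which proves Equation~\eqref{eq:closed}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fa}]
Appendix~\ref{app:main} uses the algorithm only through Lemma~\ref{lem:coarse}, the stability of the linear recursion, Equation~\eqref{eq:G123}, and Lemma~\ref{lem:balance}. We check these for \FedAvg{}.

Since $\nabla f_c(0)=0$, Equation~\eqref{eq:mart} gives $\|\theta_{c,h+1}\|_p^2\le(1-\gamma\mu)\|\theta_{c,h}\|_p^2+K\gamma^2$ for small $\gamma$. Server averaging does not increase the largest $L^p$ norm. So $\lsn{\theta}_p\lesssim\sqrt\gamma$, and the claims about invariant laws follow as in Lemma~\ref{lem:coarse}.

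The linear round map is the contraction $P^H$. Its kernel has the form of Equation~\eqref{eq:split}, with only the same-round part of $G^\circ$. Geometric sums give Equation~\eqref{eq:G123} and the local covariances $(\gamma/N)S_\gamma+(1-1/N)V_h$. Finally, the fixed-point equation $(I-P^H)x=-\gamma\sum_hP^{H-1-h}\av{\nu_{c,h}}$ has the solution stated in Lemma~\ref{lem:balance}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scalar}]
Let $\vartheta_\gamma=\gamma HA$. For $d=1$,
\[
V_h=\gamma S_\gamma(1-P^{2h}),\qquad W_h=\frac{1-P^h}{\vartheta_\gamma},\qquad Q=\frac{V_H}{W_H(2-W_H)} .
\]
Moreover, $\sum_h\Omega_hP^h=\vartheta_\gamma P^{H-1}/(1-P^H)$ and $\sum_h\Omega_hP^{2h}=P^{H-1}$. Thus
\begin{align*}
\sum_h\Omega_hV_h&=\gamma S_\gamma(1-P^{H-1}),\\
\sum_h\Omega_hW_h^2Q&=\gamma S_\gamma\,\frac{1+P^H}{2\vartheta_\gamma-1+P^H}\Big(1+P^{H-1}-\frac{2\vartheta_\gamma P^{H-1}}{1-P^H}\Big).
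\end{align*}
In the stated limit, $P\to1$, $P^H\to e^{-\vartheta}$, and $S_\gamma\to S$. Apply Equation~\eqref{eq:closed} and Theorems~\ref{thm:main} and~\ref{thm:fa}, whose remainders are $O(\gamma^2)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

Here $A=1$, $T=0$, and $q(y)=y-\sin y=y^3/6+O(|y|^5)$, with $|q(y)|\lesssim\min\{y^2,|y|^3\}$. The noise is bounded, so we may take $p=18$. For the arrays of Appendix~\ref{app:main}, Lemma~\ref{lem:coarse} and Equation~\eqref{eq:ops} give
\[
\lsn{X}_9+\lsn{\theta}_9\lesssim\sqrt s+\lsn{\theta}_{18}^2\lesssim\sqrt s,\qquad \lsn{w}_3\lesssim\lsn{\theta}_9^3\lesssim s^{3/2}.
\]
Hence $\lsn{q(\theta)-X^3/6}_1\lesssim s^{5/2}\lesssim\sqrt\gamma\,r$. Let $m_3\ne0$ be the third moment of the noise. Lemma~\ref{lem:balance} gives
\begin{equation}\label{eq:lowerb}
b_{\gamma,N,H}=\frac{m_3}6\sum_{h<H}\Omega_h\Gamma_h+O(\sqrt\gamma\,r),\qquad\Gamma_h=-\sum_jG_{ij}^3,
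\end{equation}
where $i$ is a site at local step $h$ and $j$ ranges over the infinite past.

By Equation~\eqref{eq:split}, summing over the source client gives
\[
\sum_kG_{ij}^3=\frac{(G^{\rm sgd}_{ij})^3}{N^2}+\frac3N\Big(1-\frac1N\Big)G^{\rm sgd}_{ij}(G^\circ_{ij})^2+\chi_N(G^\circ_{ij})^3,
\]
where $\chi_N=(1-1/N)(1-2/N)\ge0$. The middle term is nonpositive. With $\beta=\gamma^3/(1-P^3)\ge\gamma^2/3$, summing over $(t',\ell)$ yields
\[
\Gamma_h\ge\frac\beta{N^2}+\chi_N\beta\Big\{1-P^{3h}-\frac{W_h^3(1-P^{3H})}{1-R^3}\Big\}.
\]
Put $\omega_h=W_h/W_H=(1-P^h)/(1-P^H)$. Concavity in $h$ gives $\omega_h\ge h/H$. We also have $1-P^{3h}\ge\omega_h(1-P^{3H})$ and $1-R^3\ge W_H$. The expression in braces is therefore at least $(1-P^{3H})(h/H)(1-W_h^2)$, where $1-P^{3H}\gtrsim\kappa$ and $W_h\le\min\{h/H,1/\tau\}$.

If $\tau\ge2$, then $1-W_h^2\ge3/4$. The weights $\Omega_h$ increase with $h$, so $\sum_h\Omega_hh/H\ge(H-1)/(2H)\ge1/4$. If $\tau\le2$, then $\Omega_h\ge P^H/H\ge e^{-4}/H$ and
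\[
\frac1H\sum_{h<H}\frac hH\Big(1-\frac{h^2}{H^2}\Big)=\frac{H^2-1}{4H^2}\ge\frac3{16}.
\]
In both cases $\sum_h\Omega_h\Gamma_h\gtrsim\gamma^2(N^{-2}+\chi_N\kappa)$. For $N\ge3$ we have $\chi_N\ge2/9$, and for $N\le2$ we have $N^{-2}\ge\kappa/4$. Thus $\sum_h\Omega_h\Gamma_h\gtrsim r$. For small $\gamma$ this term dominates the error in Equation~\eqref{eq:lowerb}. \qed

\subsection{Proof of Proposition~\ref{prop:rr}}

Use hats for the parameters $(\gamma/2,2H)$, which have the same $\tau$. Both remainders in Theorem~\ref{thm:main} are $O(\gamma^2)$, so it suffices to show $2\widehat\cB-\cB=O(\gamma^2)$.

Let $e$ be an input to the hatted linear recursion with entries of norm at most $\eta$, and let $\hat\theta=\widehat Ge$ be the solution from the zero state. Equation~\eqref{eq:G123} gives $\hat\theta=O(\eta)$. The identity in Equation~\eqref{eq:control} holds for any input, and gives $\hat u_c/\tau=O(\eta)$. Each local increment is therefore $O(\gamma\eta)$. With $e^*_{c,h}=(e_{c,2h}+e_{c,2h+1})/2$, two half-steps combine to
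\[
\hat\theta_{c,2h+2}=P_c\hat\theta_{c,2h}-\hat u_c/H-\gamma\big\{e^*_{c,h}+\tfrac12A_c(\hat\theta_{c,2h+1}-\hat\theta_{c,2h})\big\}.
\]
The even iterates thus solve Equation~\eqref{eq:forced} with input $e^*+O(\gamma\eta)$. By Equation~\eqref{eq:G123},
\begin{equation}\label{eq:half}
\hat\theta_{t,c,2h+\iota}=(Ge^*)_{t,c,h}+O(\gamma\eta),\qquad\iota\in\{0,1\}.
\end{equation}
This argument uses only the triangle inequality and operator-norm bounds, so it also holds for linear forms in the $\ell^1$ norm.

First take $e=\eps(0)$, for which $\eta=1$ in $\ell^1$. The entries of $e^*$ are independent with covariances $C_c/2$. Both $\widehat Ge$ and $Ge^*$ have $\ell^\infty$ norm $O(\gamma)$. Letting $t\to\infty$ in Equations~\eqref{eq:l1linf} and~\eqref{eq:half} gives
\[
\widehat M_{c,2h+\iota}=\tfrac12M_{c,h}+O(\gamma^2).
\]
Now take the deterministic input $e_{t,c,\ell}=\frac12T_c[\widehat M_{c,\ell}]$. Then $\eta=O(\gamma)$ and $e^*_{c,h}=\frac14T_c[M_{c,h}]+O(\gamma^2)$. Equation~\eqref{eq:half} at $h=\iota=0$ and Lemma~\ref{lem:balance} give $\widehat\cB=\frac12\cB+O(\gamma^2)$. \qed

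\end{document}
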